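\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Eo}[1]{\mathbf{E_{0_{#1}}}}
\newcommand{\E}[1]{\mathbf{E_{#1}}}
\newcommand{\Es}[1]{\mathbf{E^{*}_{#1}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the sign patterns of semimonotone matrices of exact order $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which sign patterns are attained by $n\times n$ (strictly) semimonotone matrices of exact order $k$, where $1\le k<n$. For $k=2$ and $n\ge4$, we show that a pattern with symmetrically placed negative entries is attained if and only if its diagonal is positive and its negative entries form a $2$-connected graph. Without the symmetry assumption the problem is NP-hard, even for $\Z$-matrices. For general $k$, the negative entries form a $k$-strong digraph, and their least possible number is $kn$. For $k\ge3$, however, no degree of connectivity is sufficient. Moreover, only finitely many graphs in a proper minor-closed class, such as the planar graphs, carry a symmetric $\Z$-matrix of exact order at least $3$.
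\end{abstract}

\maketitle

\section{Introduction}

A real square matrix $A$ is semimonotone if every nonzero vector $x\ge0$ has a positive entry $x_i$ with $(Ax)_i\ge0$. It is strictly semimonotone if the last inequality can always be made strict. These classes are basic in linear complementarity theory, and their symmetric members are the copositive and strictly copositive matrices \cite{CPS,TW}. The minimal matrices outside them, called almost (strictly) semimonotone, are studied in \cite{TW,Wen,CD23}.

Chauhan and Dubey \cite{CD} call an $n\times n$ matrix (strictly) semimonotone of exact order $k$ if its (strictly) semimonotone principal submatrices are precisely those of order at most $n-k$. Related notions for copositive matrices and for principal minors appear in \cite{Val,MPS}. It is shown in \cite{CD} that all off-diagonal entries are negative when $n=k+1$, and that each row and column has at least two negative entries when $k=2$. The examples there show that zero and positive entries can occur in larger matrices. This suggests the question of the present paper: \emph{which sign patterns occur?}

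For $k=2$ the answer depends on symmetry. If the negative entries are symmetrically placed, the only restriction off the diagonal is that they form a $2$-connected graph (Theorem~\ref{thm:sym}). This also determines the sign patterns of the symmetric copositive matrices of exact order two. For arbitrary patterns the directed analogue is false, and the question is NP-hard (Theorem~\ref{thm:hard}). Both results come from one correspondence between matrices of exact order two and certain vertex orderings.

For $k\ge3$, connectivity remains necessary, but no amount of it is sufficient, even for symmetric patterns (Theorem~\ref{thm:cover}). Furthermore, the graph of a large symmetric $\Z$-matrix of exact order at least three has a large complete minor (Theorem~\ref{thm:minor}). Thus every $2$-connected planar graph carries a symmetric $\Z$-matrix of exact order two, while only finitely many carry one of higher exact order. Along the way we show that each row and column has at least $k$ negative entries, as asked in \cite[Remark~4.1]{CD}, and that this is sharp for all $n>k$.

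Apart from \cite{CD}, the closest work known to us concerns a limiting case of exact order two. Fiedler \cite{Fie} studied the sign patterns of extended Gram matrices of simplices, in which all principal submatrices of order $n-1$ are singular and positive semidefinite. For $\Z$-matrices he obtained a necessary toughness condition. Devriendt \cite{Dev} described the related resistance nonnegative graphs by means of spanning tree polytopes, and Agrahari et al.\ \cite{Agr} showed that $1$-toughness is not sufficient. By Theorem~\ref{thm:sym}, the toughness obstruction is absent for exact order two itself.

Section~\ref{sec:prelim} fixes notation and collects the results that we quote. Section~\ref{sec:two} treats exact order two, and Section~\ref{sec:k} treats higher exact orders.

\section{Preliminaries}\label{sec:prelim}

All matrices are real, and $1\le k<n$ throughout. For an index set $X$, we write $A[X]$ for the principal submatrix on $X$ and $A(X)$ for the one obtained by deleting $X$. Braces around singletons are omitted. The Schur complement of $A[X]$ in $A$ is $A/A[X]$, and $\one$ is the all-ones vector. Inequalities between vectors or matrices are entrywise. If $B=A^{-1}$, then $\det B[X]=\det A(X)/\det A$, and $B[X]^{-1}=A/A(X)$ when $A(X)$ is invertible.

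\smallskip
Exact order: As in \cite{CD}, $\Eo{k}$ and $\E{k}$ denote the semimonotone and the strictly semimonotone matrices of exact order $k$. We put $\Es{k}=\Eo{k}\cap\E{k}$. Since (strict) semimonotonicity passes to principal submatrices, $A\in\Es{k}$ means that $A(X)$ is strictly semimonotone whenever $|X|=k$ and is not semimonotone whenever $|X|=k-1$. In that case $A(X)\in\Es{k-|X|}$ for $|X|<k$. All these classes are invariant under multiplication by positive diagonal matrices on either side \cite[Proposition~4.5]{CD}.

\smallskip
Digraphs and patterns: Digraphs have no loops, and a graph is identified with the digraph having both arcs for each edge. A digraph is \emph{$k$-strong} if it has more than $k$ vertices and stays strongly connected after any fewer than $k$ of them are deleted. For graphs this is $k$-connectivity. The \emph{negative digraph} of a matrix or sign pattern has an arc $i\to j$ when $i\ne j$ and the $(i,j)$ entry is negative. For a digraph $D$, the pattern $\mathcal Z(D)$ is positive on the diagonal, negative on the arcs of $D$, and zero elsewhere.

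\smallskip
Laplacians: For a graph $H$ with edge weights $c_{uv}\ge0$, the Laplacian is the matrix of the form $\mathcal E_H(f)=\sum_{uv}c_{uv}(f_u-f_v)^2$, summed over the edges. Its $j$th smallest eigenvalue is $\lambda_j(H)$. Unweighted graphs have all weights equal to $1$.

\smallskip
$\Z$-matrices: A $\Z$-matrix has nonpositive off-diagonal entries. Writing it as $A=cI-W$ with $W\ge0$, we put $\mu(A)=c-\rho(W)$, where $\rho$ is the spectral radius. This is the least real eigenvalue of $A$, and it has a nonnegative eigenvector.

\smallskip
We shall use the following known results.

\begin{theorem}[see {\cite[Chapter~6]{BP}} and {\cite[Chapter~3]{CPS}}]\label{thm:M}
Let $A$ be a $\Z$-matrix.
\begin{itemize}
\item[(a)] $A$ is semimonotone if and only if $\mu(A)\ge0$, if and only if its principal minors are nonnegative.
\item[(b)] $A$ is strictly semimonotone if and only if $\mu(A)>0$, if and only if its principal minors are positive. In this case $A^{-1}\ge0$, and $(A^{-1})_{ij}>0$ whenever $j$ is reachable from $i$ in the negative digraph.
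\item[(c)] If $\mu(A[X])>0$, then $A/A[X]$ is a $\Z$-matrix, and $\mu(A/A[X])$ has the same sign as $\mu(A)$.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite[Theorem~3.9]{CD}}]\label{thm:CD}
The principal minors of orders $n-1$ and $n$ of an $n\times n$ $\Z$-matrix in $\Eo{2}$ are negative.
\end{theorem}

\begin{theorem}[\cite{LEC}]\label{thm:st}
If $st$ is an edge of a $2$-connected graph, then the vertices can be ordered so that $s$ is first, $t$ is last, and every other vertex has an earlier and a later neighbor.
\end{theorem}

\begin{theorem}[\cite{Opa}]\label{thm:btw}
The following problem, \textsc{Betweenness}, is NP-complete. Given a finite set and a list of triples $(a,b,c)$ of distinct elements, decide whether the set has a linear ordering in which $b$ lies between $a$ and $c$ for each listed triple.
\end{theorem}

\begin{theorem}[{\cite[Theorem~1.2]{KLPT}}]\label{thm:KLPT}
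For each $h$ there is a constant $\kappa_h$ such that every unweighted $K_h$-minor-free graph $H$ with $m$ vertices and maximum degree $\Delta$ satisfies $\lambda_j(H)\le\kappa_h\Delta j/m$ for $1\le j\le m$.
\end{theorem}

\section{Sign Patterns of Exact Order 2}\label{sec:two}

We begin with two observations that hold for every $k$.

\begin{lemma}\label{lem:open}
The set $\Es{k}$ is open. If $A\in\Eo{k}$ (resp., $A\in\E{k}$), then $A+\delta I$ (resp., $A-\delta I$) lies in $\Es{k}$ for all small $\delta>0$.
\end{lemma}

\begin{proof}
A matrix $M$ is not semimonotone precisely when $M[X]x<0$ for some nonempty $X$ and some $x>0$. This is an open condition. It is not strictly semimonotone precisely when some $x\ge0$ with $\one^Tx=1$ has $x_i(Mx)_i\le0$ for all $i$. By compactness, this is a closed condition. Hence $\Es{k}$ is open. The other claims follow because $M+\delta I$ is strictly semimonotone if $M$ is semimonotone, while $M-\delta I$ is not semimonotone if $M$ is not strictly semimonotone.
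\end{proof}

Thus a sign pattern with positive diagonal is attained in all of $\Eo{k}$, $\E{k}$ and $\Es{k}$, or in none of them. In the first case we say that it \emph{allows exact order $k$}. By openness, this property is preserved when zero entries are replaced by arbitrary signs.

\begin{proposition}\label{prop:strong}
If $A\in\Eo{k}$ or $A\in\E{k}$, then the negative digraph of $A$ is $k$-strong. In particular, each row and each column of $A$ has at least $k$ negative entries.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:open}, we may assume that $A\in\Es{k}$. Let $|Y|=n-k+1$. The matrix $A[Y]$ is not semimonotone, but its proper principal submatrices are. Hence $A[Y]x<0$ for some $x>0$. Suppose that $Y$ does not induce a strongly connected digraph. Then some nonempty $X\subsetneq Y$ has $a_{ij}\ge0$ for all $i\in X$ and $j\in Y\setminus X$. This gives $A[X]x_X<0$, a contradiction. Since $|Y|\ge2$, every larger set also induces a strongly connected digraph.
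\end{proof}

For $k=1$ and patterns with positive diagonal, the converse follows from the Perron--Frobenius theorem. Indeed, if $W$ is the adjacency matrix of a strongly connected digraph and $c$ is slightly less than $\rho(W)$, then $cI-W\in\Es{1}$. For $k=2$ we need the following notion.

\begin{definition}
Let $s$ and $t$ be distinct vertices of a digraph. A \emph{two-sided $(s,t)$-ordering} is a linear ordering of the vertices, with $s$ first and $t$ last, in which every other vertex has an earlier in-neighbor, an earlier out-neighbor, a later in-neighbor and a later out-neighbor.
\end{definition}

\subsection{Reduction to Two Indices}\label{sub:red}

Let $A$ be a $\Z$-matrix with index set $\{s,t\}\cup U$, where $s,t\notin U$. Suppose that $A[U]$ has unit diagonal and $\mu(A[U])>0$. Give each arc $i\to j$ of the negative digraph the weight $w_{ij}=-a_{ij}$, and give each walk the product of the weights of its arcs. For $p,q\in\{s,t\}$, a \emph{$pq$-excursion} is a walk of positive length from $p$ to $q$ with all inner vertices in $U$. For $X\subseteq U$, let
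\begin{itemize}
\item $\sigma(X)$ and $\tau(X)$ be the total weights of the $ss$- and $tt$-excursions that meet $X$;
\item $f(X)$ and $g(X)$ be the total weights of the $st$- and $ts$-excursions that avoid $X$.
\end{itemize}
Put $\alpha=\sigma(U)-a_{ss}$ and $\beta=\tau(U)-a_{tt}$. Expanding $A[U\setminus X]^{-1}$ in its convergent Neumann series gives
\[
C_X:=A(X)/A[U\setminus X]=
\begin{bmatrix}\sigma(X)-\alpha&-f(X)\\-g(X)&\tau(X)-\beta\end{bmatrix},
\]
where $C_U$ means $A(U)$. By Theorem~\ref{thm:M}(c),
\begin{equation}\label{eq:signs}
\begin{aligned}
\sgn\mu(A(X))&=\sgn\mu(C_X),\\
\sgn\mu(A(X\cup\{t\}))&=\sgn(\sigma(X)-\alpha),\\
\sgn\mu(A(X\cup\{s\}))&=\sgn(\tau(X)-\beta).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:order}
Let $D$ be a digraph on $n\ge3$ vertices that contains the arcs $s\to t$ and $t\to s$ and has a two-sided $(s,t)$-ordering. Then some matrix in $\Es{2}$ has the pattern $\mathcal Z(D)$. If $D$ is a graph, this matrix can be chosen symmetric.
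\end{proposition}

\begin{proof}
Number the vertices $s=1,2,\dots,n=t$ along the ordering, and let $U=\{2,\dots,n-1\}$. For $0<\varepsilon\le1/n$ and a constant $c$ chosen below, set
\[
w_{st}=w_{ts}=c\,\varepsilon^{n-1},\qquad w_{ij}=\varepsilon^{|i-j|}\quad\text{on all other arcs.}
\]
Let $a_{ij}=-w_{ij}$ on the arcs, let the other off-diagonal entries be zero, and let $a_{vv}=1$ for $v\in U$. Then $A[U]$ is strictly diagonally dominant, so $\mu(A[U])>0$. Finally, put $a_{ss}=\sigma(U)$ and $a_{tt}=\tau(U)$, so that $\alpha=\beta=0$.

The quantities $\sigma,\tau,f,g$ are power series in $\varepsilon$ with nonnegative coefficients, and they converge at $\varepsilon=1/n$. Moreover, $\sigma$ and $\tau$ do not depend on $c$. An $ss$-excursion through $v\in U$ has weight $\varepsilon^e$ with $e\ge2(v-1)$. Equality is attained, since the ordering provides an increasing path from $s$ to $v$ and a decreasing path from $v$ to $s$. The same reasoning applies at $t$. Hence there is a constant $c_0$, independent of $c$ and $\varepsilon$, such that for all $v\in U$,
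\[
\varepsilon^{2(v-1)}\le\sigma(v)\le c_0\varepsilon^{2(v-1)},\qquad
\varepsilon^{2(n-v)}\le\tau(v)\le c_0\varepsilon^{2(n-v)}.
\]
Fix $c>c_0$. Every term of $f$ and $g$ has degree at least $n-1$. So there is a constant $c_1$, independent of $\varepsilon$, such that $f(X)$ and $g(X)$ lie between $c\,\varepsilon^{n-1}$ and $c_1\varepsilon^{n-1}$ for all $X\subseteq U$.

Now fix $\varepsilon<\min(1/n,1/c_1)$. For $v\in U$,
\[
\det C_{\{v\}}\le(c_0^2-c^2)\,\varepsilon^{2n-2}<0.
\]
For $u<v$ in $U$, the matrix $C_{\{u,v\}}$ has positive diagonal, and
\[
\det C_{\{u,v\}}\ge\sigma(u)\tau(v)-c_1^2\varepsilon^{2n-2}
\ge\varepsilon^{2n-4}(1-c_1^2\varepsilon^2)>0.
\]
By \eqref{eq:signs}, we get $\mu(A(v))<0$ and $\mu(A(\{u,v\}))>0$. The same relations give $\mu(A(s))=\mu(A(t))=0$, and they show that deleting $\{s,v\}$ or $\{t,v\}$ makes $\mu$ positive. Deleting $\{s,t\}$ does so too. Thus $\mu\le0$ after any one deletion, and $\mu>0$ after any two. It follows that $A-\delta I\in\Es{2}$ for small $\delta>0$. This matrix has the pattern $\mathcal Z(D)$, and it is symmetric when $D$ is a graph.
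\end{proof}

\subsection{Symmetrically Placed Negative Entries}

The case $n=3$ is treated in \cite{CD}. The next result covers all larger $n$.

\begin{theorem}\label{thm:sym}
Let $n\ge4$, and let $\mathcal S$ be an $n\times n$ sign pattern whose negative digraph is a graph $G$. The following statements are equivalent:
\begin{itemize}
\item[(a)] $\mathcal S$ is the pattern of an $\Eo{2}$-matrix.
\item[(b)] $\mathcal S$ is the pattern of an $\E{2}$-matrix.
\item[(c)] The diagonal of $\mathcal S$ is positive, and $G$ is $2$-connected.
\end{itemize}
If these hold and $\mathcal S$ is symmetric, then $\mathcal S$ is the pattern of a symmetric matrix that is both copositive and strictly copositive of exact order two.
\end{theorem}

\begin{proof}
Assume (a) or (b). By Proposition~\ref{prop:strong}, $G$ is $2$-connected. Each index $i$ therefore has a neighbor $j$. The principal submatrix on $\{i,j\}$ is a $\Z$-matrix, and it is semimonotone because $n-2\ge2$. Hence $a_{ii}\ge0$ and $a_{ii}a_{jj}\ge a_{ij}a_{ji}>0$. This proves (c).

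Assume (c). Theorem~\ref{thm:st} and Proposition~\ref{prop:order} give a symmetric matrix in $\Es{2}$ with pattern $\mathcal Z(G)$. Put a small number $\delta>0$ in each off-diagonal position where $\mathcal S$ is positive. By Lemma~\ref{lem:open}, the result is still in $\Es{2}$, which proves (a) and (b). It is symmetric if $\mathcal S$ is, and (strict) semimonotonicity coincides with (strict) copositivity for symmetric matrices.
\end{proof}

\subsection{General Sign Patterns}

We next prove a converse of Proposition~\ref{prop:order}. For a digraph $D$ containing the arcs $s\to t$ and $t\to s$, let $D^{(4)}$ consist of four copies of $D$ that share $s$, $t$ and these two arcs, and are otherwise disjoint.

\begin{theorem}\label{thm:four}
Let $D$ be such a digraph, with at least three vertices. Then $\mathcal Z(D^{(4)})$ allows exact order two if and only if $D$ has a two-sided $(s,t)$-ordering.
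\end{theorem}

\begin{proof}
Let $U_1,\dots,U_4$ be the vertex sets of the copies with $s$ and $t$ removed, and let $U$ be their union. If $D$ has a two-sided ordering, use it within each $U_i$. Then $s,U_1,\dots,U_4,t$ is a two-sided ordering of $D^{(4)}$, and Proposition~\ref{prop:order} applies.

Conversely, let $A\in\Es{2}$ have the pattern $\mathcal Z(D^{(4)})$. Scale its rows to make the diagonal entries equal to $1$, and use the notation of Section~\ref{sub:red}. Applying \eqref{eq:signs} with $X=\emptyset$ and $X=\{v\}$ gives
\[
\sigma(v)>\alpha>0,\qquad\tau(v)>\beta>0\qquad(v\in U).
\]
For a two-element set $X=\{u,v\}\subseteq U$ we have $\det C_X>0$, and therefore
\begin{equation}\label{eq:pair}
(\sigma(u)+\sigma(v))(\tau(u)+\tau(v))\ge\sigma(X)\tau(X)>f(X)g(X).
\end{equation}

An excursion meets at most one of the sets $U_i$. Let $F_i$ and $G_i$ be the total weights of the $st$- and $ts$-excursions that meet $U_i$. We may assume that $\pi=F_1G_1$ is the least of the four products $F_iG_i$. For $X\subseteq U_1$, the Cauchy--Schwarz inequality gives
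\begin{equation}\label{eq:nine}
f(X)g(X)\ge(F_2+F_3+F_4)(G_2+G_3+G_4)\ge9\pi.
\end{equation}
Fix $v\in U_1$, and cut each excursion through $v$ at its first visit to $v$. This shows that the total weight of the $pq$-excursions through $v$ has the form $x_py_q$. Hence
\begin{equation}\label{eq:single}
0<\sigma(v)\tau(v)=(x_sy_t)(x_ty_s)\le F_1G_1=\pi.
\end{equation}

Let $u,v\in U_1$ be distinct, with $\sigma(u)\ge\sigma(v)$. If $\tau(u)\ge\tau(v)$, then the left side of \eqref{eq:pair} is at most $4\pi$, contrary to \eqref{eq:nine}. So $\tau(u)<\tau(v)$, and \eqref{eq:pair} and \eqref{eq:nine} give $4\sigma(u)\tau(v)>9\pi$. By \eqref{eq:single},
\[
\sigma(u)>\tfrac94\,\sigma(v)\qquad\text{and}\qquad\tau(v)>\tfrac94\,\tau(u).
\]
Order $U_1$ by decreasing $\sigma$, and put $s$ first and $t$ last. Summing geometric series, we find for each $u\in U_1$ that
\[
\sum_{v\in U_1,\ v\text{ after }u}\sigma(v)<\sigma(u),\qquad
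\sum_{v\in U_1,\ v\text{ before }u}\tau(v)<\tau(u).
\]
By the first inequality, some $ss$-excursion through $u$ avoids all later vertices. The vertices just before and just after a visit to $u$ on this excursion are an earlier in-neighbor and an earlier out-neighbor of $u$. The second inequality gives a later in-neighbor and a later out-neighbor in the same way. Thus the ordering is two-sided.
\end{proof}

\begin{example}
Let $D$ have the vertices $s,t,u,v$, the cycle $s\to u\to t\to v\to s$, and both arcs within each of the pairs $\{s,t\}$ and $\{u,v\}$. Then $D^{(4)}$ is a $2$-strong digraph on ten vertices. The second vertex of a two-sided ordering must be joined to $s$ in both directions, so $D$ has no such ordering. Hence $\mathcal Z(D^{(4)})$ does not allow exact order two.
\end{example}

The next result shows that, unless $\mathrm P=\mathrm{NP}$, no efficiently testable condition can replace connectivity. The gadget is a variant of the one used for one-sided orderings by Bang-Jensen, Bessy, Huang and Kriesell \cite[Theorem~7.5]{BBHK}.

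\begin{theorem}\label{thm:hard}
It is NP-hard to decide whether a given sign pattern is the pattern of an $\Eo{2}$ (resp., $\E{2}$)-matrix. This holds even for the patterns $\mathcal Z(D)$ with $D$ a $2$-strong digraph.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Betweenness} on a nonempty set $Y$. Add vertices $s$ and $t$, joined in both directions to each other and to every element of $Y$. For each listed triple $(a,b,c)$, add two new vertices $u,v$ and the arcs
\[
a\to u,\quad c\to u,\quad u\to b,\quad u\to s,\qquad
a\to v,\quad c\to v,\quad v\to b,\quad v\to t.
\]
Call this digraph $D_0$.

In a two-sided $(s,t)$-ordering of $D_0$, the in-neighbor conditions place both $u$ and $v$ between $a$ and $c$. The out-neighbor conditions place $u$ before $b$ and $v$ after $b$. Hence $b$ lies between $a$ and $c$. Conversely, suppose that an ordering of $Y$ solves the instance. Put $s$ first and $t$ last. For each triple, insert $u$ into the gap just before $b$ and $v$ into the gap just after $b$. The resulting ordering is two-sided.

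By Theorem~\ref{thm:four}, the instance is solvable if and only if $\mathcal Z(D_0^{(4)})$ allows exact order two. Finally, $s$, $t$ and the copies of $Y$ induce a $2$-strong digraph, in which every other vertex has two in-neighbors and two out-neighbors. So $D_0^{(4)}$ is $2$-strong, and Theorem~\ref{thm:btw} completes the proof.
\end{proof}

\section{Sign Patterns of Exact Order $k$}\label{sec:k}

We first show that the count in Proposition~\ref{prop:strong} cannot be improved.

\begin{proposition}\label{prop:circ}
For all $1\le k<n$, some $n\times n$ $\Z$-matrix in $\Es{k}$ has exactly $k$ negative entries in each row and each column.
\end{proposition}

\begin{proof}
Put $m=n-k$, and let $K>1$. On $\{1,\dots,n\}$, take the arcs from $i$ to $i+1,\dots,i+k$ modulo $n$. Give an arc $i\to j$ the weight $K$ if $i<j$, and the weight $K^{1/2-m}$ if $i>j$. Let $W$ be the matrix of weights.

A cycle with $\ell$ vertices has $d\ge1$ descending arcs, and its weight is $K^{\ell-d(m+1/2)}$. This is at most $K^{-1/2}$ when $\ell\le m$. Hence all principal minors of $I-W$ of order at most $m$ tend to $1$ as $K\to\infty$. On the other hand, a set $Y$ of $m+1$ vertices omits only $k-1$ vertices. Its elements, in increasing order, therefore form a cycle of weight $K^{1/2}$, so that $\rho(W[Y])>1$. Thus $I-W\in\Es{k}$ for large $K$.
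\end{proof}

Our obstructions for $k\ge3$ depend on the following properties of the inverse.

\begin{lemma}\label{lem:inv}
Let $n\ge5$, and let $A\in\Es{3}$ be a $\Z$-matrix. Then the principal minors of $A$ of orders $n-2$, $n-1$ and $n$ are negative. After replacing $A$ by $\Lambda A\Lambda$ for a suitable positive diagonal matrix $\Lambda$, the inverse $B=A^{-1}$ has unit diagonal and the following properties:
\begin{itemize}
\item[(a)] The principal minors of $B$ of order $2$ are positive. If $|T|=3$, then $\det B[T]<0$ and $B[T]^{-1}<0$.
\item[(b)] The entries $b_{jl}-b_{ji}b_{il}$ of $A(i)^{-1}$ are positive for $j=l$ and negative for $j\ne l$.
\item[(c)] Each row of $B$ has at most one nonnegative off-diagonal entry.
\end{itemize}
\end{lemma}

\begin{proof}
Theorem~\ref{thm:CD}, applied to the matrices $A(i)$, shows that the principal minors of orders $n-2$ and $n-1$ are negative.

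Let $T=\{i,j,l\}$ have three elements, and let $C=A/A(T)$. The diagonal of $C$ is negative by Theorem~\ref{thm:M}(c). By Proposition~\ref{prop:strong}, any element of $T$ reaches any other by a path that avoids the third. Theorem~\ref{thm:M}(b) then shows that the off-diagonal entries of $C$ are negative too. The block of $A(i)^{-1}$ on $\{j,l\}$ is the inverse of $C[\{j,l\}]$, a negative $2\times2$ matrix with determinant $\det A(i)/\det A(T)<0$. Hence $A(i)^{-1}$ has positive diagonal and negative off-diagonal entries.

Suppose that $\det A\ge0$. Since $\det A(1)<0$ and $\Es{3}$ is open, we may decrease $a_{11}$ slightly and assume that $\det A>0$. For distinct $i,j,l$, the inverse $B$ then satisfies
\[
b_{ii}<0,\qquad b_{ij}b_{ji}>b_{ii}b_{jj}>0,\qquad |b_{ii}|\,b_{jl}<-b_{ji}b_{il}.
\]
The last inequality holds because $A(i)^{-1}=B/b_{ii}$. Give each pair $\{i,j\}$ the common sign of $b_{ij}$ and $b_{ji}$. If two pairs of a triple have the same sign, the last inequality makes the third pair negative. No triple has three negative pairs, since multiplying
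\[
|b_{ii}b_{jl}|>|b_{ji}b_{il}|\qquad\text{and}\qquad|b_{ll}b_{ji}|>|b_{jl}b_{li}|
\]
would give $b_{ii}b_{ll}>b_{il}b_{li}$. Thus each index lies in at most one negative pair and at most two positive pairs. This contradicts $n\ge5$.

Hence $\det A<0$ and $b_{ii}>0$, and we take $\Lambda=\operatorname{diag}(\sqrt{b_{ii}})$. Parts (a) and (b) follow from the signs found above. For (c), note that $B[T]$ cannot have a nonnegative row, because $B[T]B[T]^{-1}=I$ and $B[T]^{-1}<0$.
\end{proof}

By Theorem~\ref{thm:sym}, the pattern $\mathcal Z(K_{r,m})$ allows exact order two for all $r,m\ge2$. Higher exact orders behave differently, even when the matrix is not required to be symmetric.

\begin{theorem}\label{thm:cover}
For each $r$ there is a number $N(r)$ with the following property. If an $n\times n$ $\Z$-matrix in $\Eo{k}$ or $\E{k}$, where $k\ge3$, has a diagonal principal submatrix of order $n-r$, then $n\le N(r)$. In particular, for large $m$ the graph $K_{r,m}$ is $r$-connected, but $\mathcal Z(K_{r,m})$ allows no exact order $k\ge3$.
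\end{theorem}

\begin{proof}
Suppose that $n$ is large in terms of $r$. We may assume that $A\in\Es{k}$. Let $A[U]$ be diagonal, and let $S$ be the complement of $U$, with $|S|=r$. Proposition~\ref{prop:strong} gives $k\le r$. After deleting $k-3$ indices of $U$, we may assume that $k=3$ and that $B=A^{-1}$ is as in Lemma~\ref{lem:inv}.

Let $U_0$ consist of those $j\in U$ with $b_{pj}<0$ for all $p\in S$. By Lemma~\ref{lem:inv}(c), $|U_0|\ge|U|-r$. For $i,j\in U_0$ and $p\in S$, define the nonnegative numbers
\[
y_{ip}=-a_{ip}/a_{ii},\qquad x_{pj}=-b_{pj},\qquad\nu_{ij}=\sum_{p\in S}y_{ip}x_{pj}.
\]
The equation $AB=I$ gives $b_{ij}=-\nu_{ij}$ for $i\ne j$, and $a_{ii}=1/(1+\nu_{ii})$.

Fix $j\in U_0$, and put $B'=A(j)^{-1}$. For $i\in U_0\setminus\{j\}$, Lemma~\ref{lem:inv}(b) and $A(j)B'=I$ give
\[
\eta_{ij}:=\frac{\nu_{ii}+\nu_{ij}\nu_{ji}}{1+\nu_{ii}}
=1-a_{ii}b'_{ii}=\sum_{p\in S}a_{ip}b'_{pi}.
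\]
For each $p\in S$ we have $\sum_{l\ne j}b'_{pl}a_{lp}=1$. All terms of this sum are nonnegative, since $A(j)$ and $B'$ are $\Z$-matrices with positive diagonal. Hence
\begin{equation}\label{eq:eta}
\sum_{i\in U_0\setminus\{j\}}\eta_{ij}\le r\qquad(j\in U_0).
\end{equation}

Color each pair $i<j$ in $U_0$ by a pair $(p,q)\in S\times S$, where $p$ maximizes $y_{ip}x_{pj}$ and $q$ maximizes $y_{jq}x_{qi}$. By Ramsey's theorem, there is a monochromatic set $J$ with $72r^2+1$ elements. For $i<j<l$ in $J$, we have
\[
\nu_{ij}\nu_{jl}\le r^2y_{ip}x_{pj}y_{jp}x_{pl}\le r^2\nu_{jj}\nu_{il},
\qquad\text{and likewise}\qquad
\nu_{lj}\nu_{ji}\le r^2\nu_{jj}\nu_{li}.
\]
By \eqref{eq:eta} and averaging, $J$ contains a triple $T=\{i<j<l\}$ whose six values of $\eta$ have sum at most $\delta=1/(12r)$. Since $\delta\le1/2$, the numbers $\nu_{uu}$ with $u\in T$ are at most $1$. It follows that $\nu_{uu}\le2\delta$ and $\nu_{uv}\nu_{vu}\le2\delta$ for distinct $u,v\in T$. Therefore
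\begin{align*}
\det B[T]&=1-\nu_{ij}\nu_{ji}-\nu_{jl}\nu_{lj}-\nu_{il}\nu_{li}
-\nu_{ij}\nu_{jl}\nu_{li}-\nu_{lj}\nu_{ji}\nu_{il}\\
&\ge1-6\delta-8r^2\delta^2>0.
\end{align*}
This contradicts Lemma~\ref{lem:inv}(a).
\end{proof}

For symmetric matrices the obstruction extends to all proper minor-closed classes. We need a weighted form of Theorem~\ref{thm:KLPT}, which we deduce from the unweighted one.

\begin{lemma}\label{lem:weighted}
Let $h\ge4$, and let $H$ be a weighted $K_h$-minor-free graph with $m$ vertices and weighted degrees at most $\Delta$. Then $\lambda_j(H)\le24\kappa_h\Delta j/m$ for $1\le j\le m$.
\end{lemma}

\begin{proof}
By continuity and scaling, we may assume that the weights and $\Delta\ge2$ are integers. Replace each edge of weight $c$ by $c$ paths of length two. Then attach pendant vertices until every old vertex has degree $\Delta$. The resulting unweighted graph $H'$ is $K_h$-minor-free, since $h\ge4$. It has maximum degree $\Delta$ and at least $m\Delta/2$ vertices. Hence $\lambda:=\lambda_j(H')\le2\kappa_hj/m$.

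If $\lambda>1/4$, the trivial bound $\lambda_j(H)\le2\Delta$ suffices. Otherwise, let $g$ lie in the span of the first $j$ Laplacian eigenvectors of $H'$, and let $f$ be its restriction to the old vertices. A new vertex $x$ with a neighbor $u$ satisfies $g_x^2\le2f_u^2+2(g_x-f_u)^2$. Consequently,
\[
\|g\|^2\le3\Delta\|f\|^2+2\mathcal E_{H'}(g)\le3\Delta\|f\|^2+\tfrac12\|g\|^2.
\]
Thus the restriction map is injective on this span, and
\[
\mathcal E_H(f)\le2\mathcal E_{H'}(g)\le2\lambda\|g\|^2\le12\lambda\Delta\|f\|^2.
\]
The min--max principle completes the proof.
\end{proof}

\begin{theorem}\label{thm:minor}
For each $h$ there is a number $N'(h)$ with the following property. If $A$ is a symmetric $n\times n$ $\Z$-matrix in $\Eo{k}$ or $\E{k}$, where $k\ge3$, and its graph has no $K_h$ minor, then $n\le N'(h)$. In particular, only finitely many planar graphs are graphs of such matrices.
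\end{theorem}

\begin{proof}
We may assume that $h\ge4$ and $A\in\Es{k}$. The minimum degree of a $K_h$-minor-free graph is bounded in terms of $h$ \cite{Mad}, and hence so is $k$, by Proposition~\ref{prop:strong}. After deleting $k-3$ indices, we may assume that $k=3$, that $n\ge54$, and that $B=A^{-1}$ is as in Lemma~\ref{lem:inv}. Then $|b_{ij}|<1$ for $i\ne j$.

The leading principal minors of $A$ are nonzero and change sign exactly once. So the eigenvalues of $A$ satisfy $\theta_1<0<\theta_2\le\dots\le\theta_n$. As $A$ is irreducible, $\theta_1$ has an eigenvector $p>0$ with $\one^Tp=1$. Put $z=-Bp=p/|\theta_1|$. Then $Az=-p$ and $0<z_i\le1$ for all $i$. Moreover,
\begin{equation}\label{eq:trace}
\sum_{j=2}^n\frac1{\theta_j}=\tr B+\frac1{|\theta_1|}=n+\one^Tz\le2n.
\end{equation}
We shall show that the excluded minor forces this sum to grow like $n\log n$.

\medskip\noindent
\textbf{Step 1:} At most $25$ entries of $z$ are less than $1/12$.

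For a triple $T$, the vector $x=-B[T]^{-1}\one$ is positive, and $x^TB[T]x<0$. So some off-diagonal entry of $B[T]$ is less than $-1/2$, since otherwise $x^TB[T]x\ge\frac12\sum_{i<j}(x_i-x_j)^2$. Let $Q$ be a set of $q\ge26$ indices. By averaging over triples, at least one third of its pairs have $b_{ij}<-1/2$. Using Lemma~\ref{lem:inv}(c), we see that the uniform probability vector $u$ on $Q$ satisfies
\[
u^TBu\le\frac1{q^2}\Bigl(2q-\frac{q(q-1)}6\Bigr)\le-\frac1{12}.
\]
The case $q=n$ gives $1/\theta_1\le-n/12$, and hence $p^TBp=\|p\|^2/\theta_1\le-1/12$. Since $B$ has only one negative eigenvalue, it is not negative definite on any plane. Thus, for every $Q$ as above,
\[
(u^Tz)^2=(u^TBp)^2\ge(u^TBu)(p^TBp)\ge\frac1{144}.
\]
Any $26$ entries of $z$ therefore have average at least $1/12$.

\medskip\noindent
\textbf{Step 2:} We construct a weighted minor with degrees at most $5$.

By Lemma~\ref{lem:inv}(c), the edges $ij$ of the graph of $A$ with $b_{ij}>0$ form a matching. Partition the indices into \emph{blocks}, namely these edges and the remaining singletons. If $i$ and $j$ lie in different blocks, then $a_{ij}b_{ji}\ge0$. Hence $AB=I$ gives $\tr(A[P]B[P])\le|P|$ for each block $P$. We claim that
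\begin{equation}\label{eq:block}
z_P^TA[P]z_P\le4.
\end{equation}

This is clear for singletons. Let $P=\{i,j\}$, and for each index $l$ consider $y=-(b_{il},b_{jl})^T$. If $l\in P$, then $y^TB[P]^{-1}y=1$. If $l\notin P$, then Lemma~\ref{lem:inv}(b) gives $B[P]^{-1}y>0$. Since $y\le\one$, it follows that
\[
y^TB[P]^{-1}y\le\one^TB[P]^{-1}y=\frac{y_1+y_2}{1+b_{ij}}\le2.
\]
The vector $z_P$ is a convex combination of these vectors $y$, with coefficients $p_l$. So $z_P^TB[P]^{-1}z_P\le2$, which means that $2B[P]-z_Pz_P^T$ is positive semidefinite. As $A[P]$ is positive definite, we obtain $z_P^TA[P]z_P\le2\tr(A[P]B[P])\le4$. This proves \eqref{eq:block}.

Contract each block to a vertex, and give the edge between adjacent blocks $P$ and $Q$ the weight
\[
c_{PQ}=-\sum_{i\in P,\ j\in Q}a_{ij}z_iz_j.
\]
The resulting weighted graph $H$ is $K_h$-minor-free and has at least $n/2$ vertices. Since $Az=-p$, the weighted degree of $P$ equals $z_P^TA[P]z_P+z_P^Tp_P$, which is at most $5$.

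\medskip\noindent
\textbf{Step 3:} We compare the eigenvalues of $A$ and $H$.

Let $f$ be a function on the blocks, and let $f_i$ be its value on the block containing $i$. For the vector $x$ with $x_i=z_if_i$, the usual ground state identity gives
\[
x^TAx=-\sum_{i<j}a_{ij}z_iz_j(f_i-f_j)^2+\sum_iz_i(Az)_if_i^2\le\mathcal E_H(f).
\]
Let $2\le j\le n/2-25$. In the span of the first $j+25$ Laplacian eigenvectors of $H$, take the functions that vanish on every block containing an index with $z_i<1/12$. By Step~1, they form a space of dimension at least $j$, on which $\|x\|^2\ge\|f\|^2/144$. The min--max principle, Step~2 and Lemma~\ref{lem:weighted} now give
\[
\theta_j\le144\,\lambda_{j+25}(H)\le C\,\frac jn,
\]
where $C$ depends only on $h$. By \eqref{eq:trace},
\[
\sum_{2\le j\le n/2-25}\frac1j\le2C.
\]
This bounds $n$ in terms of $h$.
\end{proof}

The following examples show that Theorem~\ref{thm:minor} needs the symmetry of the matrix, and that bounded degree cannot replace the excluded minor.

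\begin{example}
Let $k\ge3$.
\begin{itemize}
\item[(a)] Let $G$ be the $k$th power of the $n$-cycle. It contains the digraph of Proposition~\ref{prop:circ}, so $\mathcal Z(G)$ allows exact order $k$ by Lemma~\ref{lem:open}. However, $G$ has treewidth at most $2k$, and thus no $K_{2k+2}$ minor. For large $n$, no symmetric matrix of exact order $k$ has this symmetric pattern. By Theorem~\ref{thm:sym}, this cannot happen for $k=2$.

\item[(b)] Let $G$ be a $d$-regular graph on $n>k$ vertices with adjacency matrix $W$. Suppose that all eigenvalues of $W$ except the largest have modulus at most $\eta d$, where $\eta<1/(2k-1)$. In the semidefinite order, $L=I-W/d$ lies between $1-\eta$ and $1+\eta$ times $I-\one\one^T/n$. Hence, for $|X|<n$,
\[
(1-\eta)|X|/n\le\mu(L(X))\le(1+\eta)|X|/n.
\]
Since $(1+\eta)(k-1)<(1-\eta)k$, we have $L-\gamma I\in\Es{k}$ for a suitable $\gamma$. Ramanujan graphs \cite{LPS} thus give arbitrarily large symmetric examples whose degree depends only on $k$.
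\end{itemize}
\end{example}

\begin{remark}
Our results leave the following questions open.
\begin{itemize}
\item Does the problem of Theorem~\ref{thm:hard} belong to NP?
\item For fixed $k\ge3$, can the graphs of symmetric $\Z$-matrices of exact order $k$ be recognized in polynomial time?
\item Does Theorem~\ref{thm:minor} remain true for the graph of nonzero entries when positive off-diagonal entries are permitted?
\end{itemize}
\end{remark}

\end{document}
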